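\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{\arabic*)}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathscr U}
\newcommand{\Uad}{\mathscr U_{\mathsf{ad}}}
\newcommand{\UN}{\mathscr U_{\mathsf{ad}}^N}
\newcommand{\F}{\mathscr F}
\newcommand{\Cm}{\mathcal C}
\newcommand{\Er}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dev}{(\E^M-\E)}
\newcommand{\cd}{c^{\mathsf d}}
\allowdisplaybreaks

\title{Sharp sample sizes for adjoint-based calibration of\\ nonlinear stochastic differential equations}
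\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-dependent coefficients of a stochastic differential equation (SDE) can be calibrated by minimizing a cost computed from $M$ Euler--Maruyama paths with $N$ steps. Bartsch, Denk and Volkwein derived the continuous and the discrete optimality system, proved convergence of the cost for constant parameters and exact expectations, and asked whether optimization and discretization commute. We answer this question for controls that may act on the noise. For Lipschitz coefficients, the sampling error of the cost is of order $\sqrt{N/M}$, uniformly over all admissible controls. Optimal values and global minimizers are consistent for all such problems if and only if $M/N\to\infty$. In contrast, stationary points are consistent for all regular problems if and only if $\log M/\sqrt N\to\infty$. We also determine the critical value of $\log M/\sqrt N$ in terms of the diffusion coefficient. Below it, the discretization of a convex quadratic problem can have a local minimizer at which the true cost is maximal.
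\end{abstract}

\section{Introduction}

Models based on SDEs contain coefficients that must be inferred from data, and these often vary in time. A time-dependent noise intensity is a typical case. In a computation, every time step then carries its own unknowns, while expectations are estimated from finitely many simulated paths. Refining the grid gives the optimizer more freedom to fit these particular paths. One therefore needs to know how fast the number of paths has to grow.

We consider the problem of Bartsch, Denk and Volkwein \cite{BDV},
\begin{equation}\label{P}
\left\{\begin{aligned}
&\min\ \frac12\int_0^T|\Cm(\E X(t))-\cd(t)|^2\dd t+\frac12|\Cm(\E X(T))-\cd_T|^2+\frac\kappa2\|u\|_\U^2\\
&\text{subject to }\ \mathrm dX=a(X,u,t)\dd t+b(X,u,t)\dd B,\quad X(0)=X_\circ,\quad u\in\Uad,
\end{aligned}\right.
\end{equation}
where $\kappa\ge0$ and $\Uad$ is a box of deterministic controls. Let $\hat J$ be the reduced cost, and let $\hat J^h$, $h=(M,N)$, be its approximation by $M$ Euler--Maruyama paths with $N$ steps. In \cite[Theorem~6.8]{BDV}, the gradient $\nabla\hat J$ is represented through a backward SDE. The convergence result \cite[Theorem~5.3]{BDV} concerns the cost alone, for time-independent parameters and exact expectations, and has no rate. Whether the discrete and the continuous optimality system agree in the limit is left open in \cite[Remark~6.9]{BDV}.

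Three lines of work are close to this question.
\begin{itemize}
\item \emph{Gradients at a given control.} Discrete adjoints for finitely many parameters are studied in \cite{BT,KMS,LNR}. For time-dependent controls and a smooth, elliptic, state-independent diffusion, Archibald, Bao, Cao and Sun \cite{ABCS} bound the variance of a one-path gradient by $CN$ and its bias by $CN^{-1/2}$; see \cite{SB} for batches. These estimates require the control to be independent of the paths. They do not apply to solutions of the sampled problem.
\item \emph{Sample average approximation.} Lew, Bonalli and Pavone \cite{LBP} treat Lipschitz SDEs with piecewise constant controls. Their control grid is fixed, and their deviation bound contains a moment of a pathwise H\"older constant. Rates for drift optimization and for ODEs with random inputs are obtained in \cite{ZHP} and \cite{MM}, respectively. Reppen and Soner \cite{RS} show that trained feedback controls can anticipate the training noise.
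\item \emph{Sampled dynamic programming.} Javeed and Milz \cite{JM} use $M$ samples in each step of a Bellman recursion. For a bounded diffusion coefficient they bound the error of the value function by $C(\sqrt{N/M}+N^{-1/4})$, and they show that the first term is attained. Their scheme averages over all $M^N$ combinations of the sampled increments, so the stages remain independent given the sample. The cost $\hat J^h$ uses only $M$ paths and lacks this structure.
\end{itemize}

We show that the answer depends on what is meant by solving the discrete problem. Our first main result, Theorem~\ref{T:cost}, is the estimate
\[
\E\Big[1\wedge\sup_u|\hat J^h(u)-\hat J(u)|\Big]\le C\sqrt{N/M}+\varepsilon_N,\qquad\varepsilon_N\to0,
\]
where $u$ runs through all admissible step functions. It contains no logarithm and holds under weaker hypotheses than \cite[Theorem~5.3]{BDV}: the coefficients need not be differentiable, and $b$ may be unbounded and degenerate. Thus $M/N\to\infty$ suffices for optimal values and global minimizers. It also suffices for the discrete gradient at a given control to approach the gradient of \cite[Theorem~6.8]{BDV}.

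Our second main result, Theorems~\ref{T:grad} and~\ref{T:spurious}, concerns the solutions of the discrete optimality system. Here the worst-case threshold is
\[
\log M\sim\lambda\gamma_m\sqrt{TN},
\]
where $\lambda$ measures the size of $b_x$ and $\gamma_m$ is the mean length of a standard Gaussian vector in the noise space $\R^m$. Above the threshold the gradients converge uniformly, and all discrete stationary points are asymptotically stationary for \eqref{P}. Below it both statements can fail, even if $\hat J$ is convex and quadratic. If $b_x=0$, then $M/N\to\infty$ is again the exact condition.

Section~\ref{S:pre} collects probabilistic tools. Sections~\ref{S:state} and~\ref{S:opt} describe the state equation and the optimization problem. The cost is treated in Section~\ref{S:disc} and the optimality system in Section~\ref{S:first}. The examples of Section~\ref{S:ex} show that both thresholds are sharp.

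\section{Notation and preliminaries}\label{S:pre}

On a complete probability space, let $B$ be an $m$-dimensional Brownian motion, and let $X_\circ\in L^2(\Omega;\R^d)$ be independent of $B$. We use the filtration generated by both. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\chi_A$ for indicators. For $N\in\mathbb N$ put
\[
\Delta t=T/N,\quad t_\nu=\nu\Delta t,\quad I_\nu=[t_\nu,t_{\nu+1}),\quad\nu(t)=\lfloor t/\Delta t\rfloor,\quad\Delta B_\nu=B(t_{\nu+1})-B(t_\nu),
\]
and let $\F_\nu$ be the $\sigma$-algebra at time $t_\nu$.

The sample consists of independent copies $(X_\circ^\mu,B^\mu)$, $\mu=1,\dots,M$, of $(X_\circ,B)$. If $f$ is a function of $(X_\circ,B)$, then $f^\mu$ is its value on the $\mu$-th copy. We set
\[
\E^Mf=\frac1M\sum_{\mu=1}^Mf^\mu,\qquad\#[A]=M\,\E^M\chi_A,\qquad\rho=\sqrt{N/M}.
\]
Thus $\#[A]$ is the number of paths on which $A$ occurs. Constants $c,C>0$ depend only on the data of \eqref{P} unless stated otherwise, and never on $M$, $N$ or the control. Recall that any subset of a ball of radius $R$ in a $k$-dimensional normed space contains a $\delta$-net with at most $(1+2R/\delta)^k$ points.

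\begin{lemma}\label{L:rec}
Let $p\ge2$, $0\le s<s'\le N$ and $\theta=(s'-s)\Delta t$. Suppose that $D_{\nu+1}=D_\nu+\alpha_\nu\Delta t+\beta_\nu\Delta B_\nu$ in $\R^d$ for $s\le\nu<s'$, where $D_\nu,\alpha_\nu,\beta_\nu$ are $\F_\nu$-measurable, $|\alpha_\nu|\le L_1|D_\nu|+\xi_\nu$ and $|\beta_\nu|\le L_2|D_\nu|+\zeta_\nu$. Then, with $C=C(d,m,T,L_1)$,
\[
\Big\|\max_{s\le\nu\le s'}|D_\nu|\Big\|_p^2\le Ce^{CL_2^2p\theta}\Big(\|D_s\|_p^2+\Delta t\sum_{\nu=s}^{s'-1}\big(\|\xi_\nu\|_p^2+p\|\zeta_\nu\|_p^2\big)\Big).
\]
\end{lemma}

\begin{proof}
For continuous martingales and $p\ge2$, the Burkholder--Davis--Gundy (BDG) inequality holds with constant $C\sqrt p$ \cite{BY}. Together with Minkowski's inequality, it shows that $g_\nu=\|\max_{s\le l\le\nu}|D_l|\|_p^2$ satisfies
\[
g_\nu\le3\|D_s\|_p^2+C\Delta t\sum_{l=s}^{\nu-1}\big((1+L_2^2p)g_l+\|\xi_l\|_p^2+p\|\zeta_l\|_p^2\big).
\]
The discrete Gronwall inequality gives the claim.
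\end{proof}

\begin{lemma}\label{L:max}
\begin{enumerate}
\item Let $f_1,\dots,f_k$ be real functions of $(X_\circ,B)$ with $\E|f_i|^p\le\frac12p!\,\sigma^2K^{p-2}$ for all integers $p\ge2$. This holds if $\|f_i\|_2\le\sigma$ and $|f_i|\le K$. Then
\[
\E\max_i|\dev f_i|\le\sigma\sqrt{2\log(2k)/M}+K\log(2k)/M.
\]
\item If $\Pb(A_i)\le qe^{-\tau}$ for $i=1,\dots,k$ and some $q,\tau>0$, then $\E\max_i\#[A_i]\le(\log k+Mq)/\tau$.
\item Let $\Phi$ be a continuous random field on $\R^d$ with values in a finite-dimensional normed space. Let $p\ge2d$ and $\|\Phi(y)-\Phi(y')\|_p\le K|y-y'|$. Then for $0<\eta\le R$,
\[
\Big\|\sup_{|y|,|y'|\le R,\ |y-y'|\le\eta}|\Phi(y)-\Phi(y')|\Big\|_p\le C(d)K\eta(R/\eta)^{d/p}.
\]
If also $\|\Phi(y)\|_p\le K\eta$ for all $y$, the same bound holds for $\|\sup_{|y|\le R}|\Phi(y)|\|_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1) is Bernstein's maximal inequality \cite[Theorem~2.10 and Corollary~2.6]{BLM}. Part 2) follows from $\E e^{\tau\#[A_i]}\le(1+q)^M$ and Jensen's inequality.

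Part 3) is Kolmogorov's argument. Let $y_j$ be a point nearest to $y$ in a maximal $2^{-j}\eta$-separated subset of the ball. There are at most $C(2^jR/\eta)^d$ pairs $(y_j,y_{j+1})$, each at distance at most $3\cdot2^{-j}\eta$. The same holds, with $j=0$, for the pairs $(y_0,y'_0)$ with $|y-y'|\le\eta$. Taking a maximum of $k$ variables costs a factor $k^{1/p}$ in $L^p$, and $\sum_j2^{-j(1-d/p)}\le4$. For the last assertion, bound $\max|\Phi(y_0)|$ in the same way.
\end{proof}

\section{The state equation}\label{S:state}

Let $U\subset\R^r$ be a compact box with nonempty interior, and let $\Uad$ be the set of $U$-valued elements of $\U=L^2(0,T;\R^r)$. The functions in $\U$ that take a constant value $u_\nu$ on each $I_\nu$ form the subspace $\U^N$. We put $\UN=\Uad\cap\U^N$ and $\|u\|_\infty=\max_\nu|u_\nu|$, and write $\bar w$ for the orthogonal projection of $w$ onto $\U^N$. Unless stated otherwise, $\sup_u$ is taken over $\UN$, and nets of $\UN$ refer to $\|\cdot\|_\infty$.

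\begin{assumption}\label{A:coef}
\begin{enumerate}
\item The functions $a$ and $b=[b_1|\dots|b_m]$, with values in $\R^d$ and $\R^{d\times m}$, are continuous on $\R^d\times U\times[0,T]$, and
\[
|a(x,u,t)-a(y,v,t)|+|b(x,u,t)-b(y,v,t)|\le L(|x-y|+|u-v|).
\]
\item The derivatives $a_x,a_u,b_x,b_u$ exist and are continuous in $(x,u,t)$.
\item These derivatives are Lipschitz in $(x,u)$, uniformly in $t$, and every $f\in\{a,b,a_x,a_u,b_x,b_u\}$ satisfies $|f(x,u,t)-f(x,u,s)|\le L(1+|x|)|t-s|^{1/2}$.
\end{enumerate}
\end{assumption}

Part 1) is assumed throughout. It makes the derivatives in 2) bounded. Let $X^u(t)$ solve the SDE in \eqref{P}. For $u\in\UN$, the Euler--Maruyama scheme is
\begin{equation}\label{EM}
X^u_{\nu+1}=X^u_\nu+a(X^u_\nu,u_\nu,t_\nu)\Delta t+b(X^u_\nu,u_\nu,t_\nu)\Delta B_\nu,\qquad X_0^u=X_\circ.
\end{equation}
Both processes are bounded in $L^2(\Omega)$, uniformly in time, $u$ and $N$. Under part 2), their linearizations $V^{u,w}(t)$ and $V^{u,w}_\nu$, for $w\in\U$ and $w\in\U^N$ respectively, start from zero and solve
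\begin{equation}\label{lin}
\mathrm dV=(a_xV+a_uw)\dd t+\sum_j(b_{jx}V+b_{ju}w)\dd B_j,\qquad V_{\nu+1}=A_\nu V_\nu+\Delta t\,Q_\nu w_\nu.
\end{equation}
The derivatives in the first equation are evaluated at $(X^u(t),u(t),t)$. In the second one,
\[
A_\nu=I+a_x\Delta t+\sum_jb_{jx}\Delta B_{\nu,j},\qquad Q_\nu=a_u+\frac1{\Delta t}\sum_jb_{ju}\Delta B_{\nu,j}
\]
are evaluated at $(X^u_\nu,u_\nu,t_\nu)$. Both linearizations are bounded in $L^4(\Omega)$ by $C\|w\|_\U$, with $C$ independent of $X_\circ$.

\begin{lemma}\label{L:time}
As $N\to\infty$, we have $\sup_u\sup_t|\E X^u(t)-\E X^u_{\nu(t)}|\to0$. Under Assumption~\ref{A:coef}-2), also
\[
\sup_u\ \sup_{\|w\|_\U\le1}\ \sup_t\big|\E V^{u,w}(t)-\E V^{u,\bar w}_{\nu(t)}\big|\to0.
\]
If all of Assumption~\ref{A:coef} holds, both quantities are at most $CN^{-1/2}$.
\end{lemma}

\begin{proof}
First let $X_\circ=x$ be deterministic. All bounds and limits below are uniform in $u$. We have $\|X(t)\|_8\le C(1+|x|)$ and $\|X(t)-X(t_{\nu(t)})\|_4\le C(1+|x|)N^{-1/2}$. Let $H_0(t)$ be the norm of the difference between the values of $(a,b)$ at $(X(t),u(t),t)$ and at $(X(t),u(t),t_{\nu(t)})$. The BDG and Gronwall inequalities give
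\[
\sup_t\|X(t)-X_{\nu(t)}\|_4\le C(1+|x|)N^{-1/2}+C\sup_t\|H_0(t)\|_4.
\]
The right-hand side is at most $C(1+|x|)$. It tends to zero by the eighth moment bound, because $a,b$ grow linearly and are uniformly continuous on compact sets. Under part 3) of the assumption it is at most $C(1+|x|)N^{-1/2}$.

Let $H_1(t)$ be the norm of the difference between the values of $(a_x,a_u,b_x,b_u)$ at $(X(t),u(t),t)$ and at $(X_{\nu(t)},u(t),t_{\nu(t)})$. It is bounded, and the preceding estimate implies $\sup_t\|H_1(t)\|_4\to0$. Under part 3), this supremum is at most $C(1+|x|)N^{-1/2}$. For $\|w\|_\U\le1$ define
\[
\tilde V_0=0,\qquad\tilde V_{\nu+1}=A_\nu\tilde V_\nu+a_u\int_{I_\nu}w\dd t+\sum_jb_{ju}\int_{I_\nu}w\dd B_j,
\]
with coefficients evaluated at $(X_\nu,u_\nu,t_\nu)$. These are functions of the increments $\Delta B_0,\dots,\Delta B_{N-1}$. Given these increments, the last integral has conditional expectation $\bar w_\nu\Delta B_{\nu,j}$. By induction, $\tilde V_\nu$ has conditional expectation $V_\nu^{u,\bar w}$. Next, $V=V^{u,w}$ satisfies
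\[
\|V(t)-V(t_\nu)\|_2^2\le C\Big(\Delta t+\int_{I_\nu}|w|^2\dd s\Big),\qquad|\E V(t)-\E V(t_\nu)|\le C\sqrt{\Delta t}\qquad(t\in I_\nu).
\]
It\^o's isometry, H\"older's inequality and Gronwall's inequality yield
\begin{align*}
\max_\nu\|V(t_\nu)-\tilde V_\nu\|_2^2&\le C\int_0^T\|H_1(t)\|_4^2\big(\|V(t)\|_4^2+|w(t)|^2\big)+\|V(t)-V(t_{\nu(t)})\|_2^2\dd t\\
&\le C\big(\sup_t\|H_1(t)\|_4^2+\Delta t\big).
\end{align*}
This proves the claims for fixed $x$. For general $X_\circ$, integrate over $x$ and use dominated convergence with the majorant $C(1+|x|)$.
\end{proof}

\section{The optimization problem}\label{S:opt}

\begin{assumption}\label{A:cost}
\begin{enumerate}
\item The map $\Cm:\R^d\to\R^\ell$ is of class $C^1$, and $\cd$ is continuous.
\item The derivative $\Cm'$ is locally Lipschitz, and $\cd$ is H\"older continuous with exponent $1/2$.
\end{enumerate}
\end{assumption}

We call \eqref{P} a \emph{Lipschitz problem} if the first parts of Assumptions~\ref{A:coef} and~\ref{A:cost} hold. We call it \emph{differentiable} if Assumption~\ref{A:coef}-2) holds as well, and \emph{regular} if both assumptions hold in full. Neither convexity nor the existence of a minimizer is required.

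With $F(x,t)=\frac12|\Cm(x)-\cd(t)|^2$ and $F^T(x)=\frac12|\Cm(x)-\cd_T|^2$, the reduced cost is
\[
\hat J(u)=\int_0^TF(\E X^u(t),t)\dd t+F^T(\E X^u(T))+\frac\kappa2\|u\|_\U^2.
\]
It is continuous on $\Uad$, since $\|X^u(t)-X^v(t)\|_2\le C\|u-v\|_\U$. For a differentiable problem put $g_1(t)=\nabla_xF(\E X^u(t),t)$ and $g_2=\nabla F^T(\E X^u(T))$. The linear backward SDE
\begin{equation}\label{BSDE}
\mathrm d\Lambda=\Big(g_1-a_x^\top\Lambda-\sum_jb_{jx}^\top Z_j\Big)\dd t+Z\dd B,\qquad\Lambda(T)=-g_2,
\end{equation}
has bounded coefficients, hence a unique square-integrable adapted solution \cite[Chapter~7]{YZ}. The optimize-before-discretize gradient is
\begin{equation}\label{grad}
\nabla\hat J(u)=\kappa u-\E\Big[a_u^\top\Lambda+\sum_jb_{ju}^\top Z_j\Big].
\end{equation}
This is the formula of \cite[Theorem~6.8]{BDV}, except that we have reversed the sign of $g_1,g_2$ in \eqref{BSDE} to match the discrete adjoint of that paper. With this sign, It\^o's formula for $\Lambda^\top V^{u,w}$ gives
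\begin{equation}\label{dual}
\langle\nabla\hat J(u),w\rangle_\U=\kappa\langle u,w\rangle_\U+\int_0^Tg_1(t)^\top\E V^{u,w}(t)\dd t+g_2^\top\E V^{u,w}(T).
\end{equation}
For $w=v-u$ with $v\in\Uad$, this is the directional derivative of $\hat J$. Indeed, the difference quotients of the state converge to $V^{u,w}$ by Gronwall's inequality and dominated convergence. We measure stationarity by
\[
\Gamma(u)=\sup_{v\in\Uad}\langle\nabla\hat J(u),u-v\rangle_\U\ge0.
\]
The first-order condition for \eqref{P} is $\Gamma(u)=0$. If $\hat J$ is convex, then $\Gamma(u)\ge\hat J(u)-\inf_{\Uad}\hat J$.

\section{Discretization of the optimization problem}\label{S:disc}

Put $F_\nu=F(\cdot,t_\nu)$ and $\omega_\nu=\Delta t$ for $\nu<N$, as well as $F_N=F^T$ and $\omega_N=1$. The fully discrete problem of \cite[Section~5.3]{BDV} is to minimize
\[
\hat J^h(u)=\sum_{\nu=0}^N\omega_\nu F_\nu(\E^MX^u_\nu)+\frac\kappa2\|u\|_\U^2\qquad\text{over }u\in\UN.
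\]
The semidiscrete cost $\hat J^N$ has $\E$ in place of $\E^M$. Lemma~\ref{L:time} and the uniform continuity of $F,F^T$ on compact sets imply
\begin{equation}\label{epsN}
\varepsilon_N:=\sup_u|\hat J^N(u)-\hat J(u)|\to0,\qquad\varepsilon_N\le CN^{-1/2}\ \text{ for regular problems}.
\end{equation}
It remains to estimate the sampling error. The difficulty is that a control chosen after sampling may depend on future increments, so that martingale estimates do not apply to it.

\subsection{The number of paths that a control can displace}

Fix a constant control $u^\circ\in\UN$, and put $Y^u_\nu=X^u_\nu-X_\nu^{u^\circ}$ and $Y^u_*=\max_\nu|Y^u_\nu|$. The next lemma says that no control moves many paths far. What matters later is that the exponent $5/4$ exceeds $1$. The first step of the proof telescopes along an almost Lipschitz flow, an idea we take from the work on path-by-path uniqueness \cite{Dav,Sha}.

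\begin{lemma}\label{L:count}
For all $M,N\in\mathbb N$ and $R\ge1$,
\[
\E\sup_u\#[Y_*^u>R]\le C\big(NR^{-5/4}+MR^{-3}\big).
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor R^{4/3}\rfloor$. As the count is at most $M$, we may assume that $n$ exceeds a sufficiently large constant. Run \eqref{EM} with control $u$ from the value $X_s^{u^\circ}+y$ at step $s$, and write the result at step $\nu$ as $X_\nu^{u^\circ}+\Psi^u_{s,\nu}(y)$. These maps form a flow, and $Y_\nu^u=\Psi^u_{s,\nu}(Y^u_s)$. For $\Psi^\circ=\Psi^{u^\circ}$ we have $\Psi^\circ_{s,\nu}(0)=0$. With $\theta=(s'-s)\Delta t$, Lemma~\ref{L:rec} gives
\begin{equation}\label{flow}
\Big\|\max_{s\le\nu\le s'}|\Psi^u_{s,\nu}(y)-\Psi^v_{s,\nu}(y')|\Big\|_p\le Ce^{Cp\theta}\big(|y-y'|+\sqrt{p\theta}\,\|u-v\|_\infty\big).
\end{equation}
The constants do not depend on $p$ or on the value of $X_s^{u^\circ}$, so \eqref{flow} also holds conditionally on $\F_s$.

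Let $k=n\wedge N$ and $s_i=\lfloor iN/k\rfloor$ for $0\le i\le k$. Define
\[
e_i(u,v)=\sup_{|y|\le n}\ \max_{s_i\le\nu\le s_{i+1}}|\Psi^u_{s_i,\nu}(y)-\Psi^v_{s_i,\nu}(y)|,\qquad S(u)=\sum_{i<k}e_i(u,u^\circ).
\]
Each $e_i$ is a continuous, $\F_{s_{i+1}}$-measurable pseudometric on $\UN$.

\emph{Step 1: reduction to $S(u)$.} Let $G$ be the event that
\begin{equation}\label{almostLip}
|\Psi^\circ_{s_i,\nu}(y)-\Psi^\circ_{s_i,\nu}(y')|\le n^{1/24}(|y-y'|+1/n)\quad\text{for all }i<k,\ \nu\ge s_i,\ |y|,|y'|\le n.
\end{equation}
By subdividing segments, $G$ holds if the left-hand side is at most $n^{1/24-1}$ whenever $|y-y'|\le1/n$. Lemma~\ref{L:max}-3) with $\eta=1/n$, Markov's inequality and a union bound over $i$ give $\Pb(G^c)\le C(p)\,n^{1+2d-p/24}$. For $p=24(2d+4)$ this is $Cn^{-3}$.

We claim that $Y_*^u\le n^{3/4}\le R$ on $G\cap\{S(u)\le3n^{2/3}\}$. Assume inductively that $|Y^u_{s_l}|\le n^{3/4}$ for $l\le i$. For $1\le l\le i$ put $z_l=\Psi^\circ_{s_{l-1},s_l}(Y^u_{s_{l-1}})$. Then $|Y^u_{s_l}-z_l|\le e_{l-1}(u,u^\circ)\le3n^{2/3}$, and so $|z_l|\le n$. For $s_i\le\nu\le s_{i+1}$, the flow property gives
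\[
Y^u_\nu=\Psi^u_{s_i,\nu}(Y^u_{s_i})-\Psi^\circ_{s_i,\nu}(Y^u_{s_i})+\sum_{l=1}^i\big(\Psi^\circ_{s_l,\nu}(Y^u_{s_l})-\Psi^\circ_{s_l,\nu}(z_l)\big).
\]
By \eqref{almostLip}, $|Y_\nu^u|\le n^{1/24}(S(u)+1)\le4n^{17/24}\le n^{3/4}$, which proves the claim. Since $G$ does not depend on $u$ and $4/3>5/4$, it now suffices to show
\begin{equation}\label{goal}
\E\sup_u\#[S(u)>3n^{2/3}]\le C\big(Nn^{-1}\log n+Mn^{-3}\big).
\end{equation}

\emph{Step 2: the case $n>N$.} Every block is one step, so $\sup_uS(u)\le C(T+\sum_\nu|\Delta B_\nu|)$. The $L^{18}$-norm of this bound is at most $C\sqrt n$. Hence $\Pb(\sup_uS(u)>3n^{2/3})\le Cn^{-3}$, which gives \eqref{goal}.

\emph{Step 3: two tail bounds for $n\le N$.} Every block now has duration at most $2T/n$. For fixed $u,v$, apply Lemma~\ref{L:max}-3) to the field $y\mapsto(\Psi^u_{s_i,\nu}(y)-\Psi^v_{s_i,\nu}(y))_\nu$ with the maximum norm over the block. Its values and its increments are both bounded by \eqref{flow}.

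For $\log n\le p\le n$, the choice $\eta=\sqrt{p/n}$ gives, conditionally on $\F_{s_i}$,
\[
\|e_i(v,u^\circ)\|_p\le C\sqrt{p/n}\,n^{3d/(2p)}\le C_1\sqrt{p/n},\qquad C_1\ge1.
\]
For $n^{-1/3}\le z\le1$ take $p=nz^2/(eC_1)^2$. Then $\Pb(e_i(v,u^\circ)>z\mid\F_{s_i})\le e^{-cnz^2}$. If $S(v)>2n^{2/3}$, then one summand exceeds $1$, or at least $n^{2/3}$ summands exceed $n^{-1/3}$. Successive conditioning yields
\begin{equation}\label{tail1}
\Pb(S(v)>2n^{2/3})\le ne^{-cn}+\big(ne^{-cn^{1/3}}\big)^{\lceil n^{2/3}\rceil}\le e^{-c'n}.
\end{equation}

Now let $\|u-v\|_\infty\le\delta\le1/n$ and $p\ge n\ge4d$. The choice $\eta=\delta$ gives
\[
\big\|\max_ie_i(u,v)\big\|_p\le Cn^{1/p}e^{Cp/n}\delta(n/\delta)^{d/p}\le e^{C_2p/n}\delta^{3/4}.
\]
Take $p=n\log(1/\delta)/(8C_2)$, which is at least $n$. Then
\begin{equation}\label{tail2}
\Pb\big(\max_ie_i(u,v)>\delta^{1/2}\big)\le\delta^{p/8}=\exp\big(-cn\log^2(1/\delta)\big).
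\end{equation}

\emph{Step 4: all controls at once.} For $j\ge0$ let $\delta_j=n^{-2^{j+2}}$, and let $\pi_ju$ be a point nearest to $u$ in a $\delta_j/2$-net of $\UN$. The nets can be chosen so that there are at most $\exp(CN2^j\log n)$ pairs $(\pi_ju,\pi_{j+1}u)$. By continuity and the triangle inequality,
\[
S(u)\le S(\pi_0u)+n\sum_{j\ge0}\max_ie_i(\pi_ju,\pi_{j+1}u),\qquad\text{and}\qquad n\sum_{j\ge0}\delta_j^{1/2}\le1.
\]
So $S(u)>3n^{2/3}$ forces the event in \eqref{tail1} for $\pi_0u$, or the event in \eqref{tail2} for some $(\pi_ju,\pi_{j+1}u,\delta_j)$. At level $j$ these events have probability at most $e^{-cn4^j}$. Lemma~\ref{L:max}-2) with $\tau=cn4^j/2$ and $q=e^{-cn/2}$ bounds the left-hand side of \eqref{goal} by
\[
C\sum_{j\ge0}\frac{N2^j\log n+Me^{-cn/2}}{n4^j}.
\]
This proves \eqref{goal}.
\end{proof}

\subsection{Convergence of the fully discretized problem}

We next combine chaining with truncation, as in \cite{Bas,Oss}, along nets of doubly exponential size, as in \cite{Tal}. Lemma~\ref{L:count} takes the place of the envelope or bracketing hypothesis in such arguments.

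\begin{proposition}\label{P:ulln}
Let $M\ge N$, and let $\varphi:\R^d\to\R$ be $1$-Lipschitz. Then
\[
\E\sup_u\max_\nu|\dev\varphi(X^u_\nu)|\le C\sqrt{N/M}.
\]
\end{proposition}

\begin{proof}
Put $\delta_j=e^{-2^j}$ and $R_j=\delta_j^{1/2}/\rho$. Let $\pi_0u=u^\circ$, and for $j\ge1$ let $\pi_ju$ be a point nearest to $u$ in a $\delta_j$-net of $\UN$. We may assume that there are at most $\exp(CN2^j)$ pairs $(\pi_ju,\pi_{j+1}u)$. By \eqref{flow},
\[
D_j(u)=\max_\nu|X_\nu^{\pi_{j+1}u}-X_\nu^{\pi_ju}|\qquad\text{satisfies}\qquad\|D_j(u)\|_p\le e^{C_3p}\delta_j\quad(p\ge2).
\]
As $\rho\le1$, Markov's inequality with $p=\max\{2,2^{j-2}/C_3\}$ gives
\[
\Pb(D_j(u)>R_j)\le\rho^2\exp(C_3p^2-2^{j-1}p)\le C\rho^2e^{-c4^j}.
\]
Let $W(u)$ be the event that $D_j(u)>R_j$ for some $j$. Lemma~\ref{L:max}-2) and $M\rho^2=N$ imply
\begin{equation}\label{bad}
\E\sup_u\#[W(u)]\le C\sum_{j\ge0}\frac{N2^j+M\rho^2}{4^j}\le CN.
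\end{equation}

Let $f_{j\nu}(u)$ be the projection of $\varphi(X_\nu^{\pi_{j+1}u})-\varphi(X_\nu^{\pi_ju})$ onto $[-R_j,R_j]$, and define $\Theta_\nu(u)$ by
\[
\varphi(X^u_\nu)=\varphi(X_\nu^{u^\circ})+\sum_{j\ge0}f_{j\nu}(u)+\Theta_\nu(u).
\]
For the first term, summing the $N+1$ variances gives $\E\max_\nu|\dev\varphi(X_\nu^{u^\circ})|\le C\rho$. For the second, Lemma~\ref{L:max}-1) gives
\[
\E\sup_u\max_\nu|\dev f_{j\nu}(u)|\le C\big(\delta_j2^{j/2}\rho+R_j2^j\rho^2\big)\le C\rho\,2^j\delta_j^{1/2},
\]
and the sum over $j$ is at most $C\rho$.

Since $X_\nu^u$ is continuous in $u$, the remainder vanishes outside $W(u)$. It is also bounded by $Y_*^u+C/\rho$. Hence
\[
\max_\nu|\Theta_\nu(u)|\le\Theta(u):=C\rho^{-1}\chi_{W(u)}+(Y_*^u-1/\rho)^+.
\]
From \eqref{bad} and Lemma~\ref{L:count} we obtain
\[
\E\sup_u\E^M\Theta(u)\le\frac{CN}{M\rho}+C\int_{1/\rho}^\infty\big(\rho^2R^{-5/4}+R^{-3}\big)\dd R\le C\rho.
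\]
Finally, $\sup_u\E\Theta(u)\le\E\sup_u\E^M\Theta(u)$. Adding the three contributions completes the proof.
\end{proof}

Applied to the coordinates, the proposition yields
\begin{equation}\label{E0}
\E\Er\le C\rho\quad\text{for }M\ge N,\qquad\text{where }\Er=\sup_u\max_\nu|\dev X^u_\nu|.
\end{equation}
We arrive at the first main result.

\begin{theorem}\label{T:cost}
Let \eqref{P} be a Lipschitz problem.
\begin{enumerate}
\item For all $M,N\in\mathbb N$, with $\varepsilon_N$ from \eqref{epsN},
\[
\E\Big[1\wedge\sup_{u\in\UN}|\hat J^h(u)-\hat J(u)|\Big]\le C\sqrt{N/M}+\varepsilon_N.
\]
\item Let $N\to\infty$ and $M/N\to\infty$, and let $u^h$ be any measurable choice of a global minimizer of $\hat J^h$ on $\UN$. Then $\hat J^h(u^h)$ and $\hat J(u^h)$ both converge to $\inf_{\Uad}\hat J$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The claim is trivial for $M<N$. Otherwise, on $\{\Er\le1\}$ all exact and empirical means lie in a fixed ball, on which the $F_\nu$ are uniformly Lipschitz. So $\sup_u|\hat J^h(u)-\hat J^N(u)|\le C\Er$ on this event. As $\Pb(\Er>1)\le\E\Er$, the claim follows from \eqref{E0} and \eqref{epsN}.

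2) For $u\in\Uad$, the projections $\bar u\in\UN$ converge to $u$ in $\U$. Hence $\inf_{\UN}\hat J\to\inf_{\Uad}\hat J$. Both $\hat J^h(u^h)$ and $\hat J(u^h)$ differ from $\inf_{\UN}\hat J$ by at most $2\sup_u|\hat J^h(u)-\hat J(u)|$.
\end{proof}

\section{First-order optimality conditions}\label{S:first}

Let the problem be differentiable. On each path, the discrete adjoint of \cite{BDV} solves
\[
\Lambda_N=-\nabla F_N(\E^MX_N^u),\qquad\Lambda_\nu=A_\nu^\top\Lambda_{\nu+1}-\Delta t\,\nabla F_\nu(\E^MX^u_\nu).
\]
The discretize-before-optimize gradient $\nabla\hat J^h(u)\in\U^N$, taken in the inner product of $\U$, has the values $\kappa u_\nu-\E^M[Q_\nu^\top\Lambda_{\nu+1}]$. Indeed, summation by parts with \eqref{lin} gives, for all $w\in\U$,
\begin{equation}\label{dualh}
\langle\nabla\hat J^h(u),w\rangle_\U=\kappa\langle u,w\rangle_\U+\sum_{\nu=0}^N\omega_\nu\nabla F_\nu(\E^MX^u_\nu)^\top\E^MV_\nu^{u,\bar w}.
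\end{equation}
The same formula with $\E$ in place of $\E^M$ gives $\nabla\hat J^N$. Comparing it with \eqref{dual} and using Lemma~\ref{L:time}, we get
\begin{equation}\label{epsN1}
\varepsilon_N':=\sup_u\|\nabla\hat J^N(u)-\nabla\hat J(u)\|_\U\to0,\qquad\varepsilon'_N\le CN^{-1/2}\ \text{ for regular problems}.
\end{equation}

A control $u\in\UN$ is a \emph{discrete stationary point} if $\langle\nabla\hat J^h(u),v-u\rangle_\U\ge0$ for all $v\in\UN$. Since the gradient is a step function, the inequality then holds for all $v\in\Uad$. Let $\Gamma^h$ be the supremum of $\Gamma$ over the discrete stationary points. It follows that
\begin{equation}\label{gap}
\Gamma^h\le C\sup_u\|\nabla\hat J^h(u)-\nabla\hat J(u)\|_\U.
\end{equation}

\subsection{Sampling error of the linearized state}

With a standard Gaussian vector $g$ in $\R^m$ and the operator norm $|\cdot|_{\rm op}$, put
\begin{equation}\label{lambda}
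\lambda=\sup_{x,u,t}\ \sup_{|z|=1}\Big|\sum_{j=1}^mz_jb_{jx}(x,u,t)\Big|_{\rm op},\qquad\gamma_m=\E|g|,\qquad\vartheta_*=\lambda\gamma_m\sqrt T.
\end{equation}
In view of \eqref{dualh}, we have to estimate
\[
\Er_\nu(u)=\sup\big\{|\dev V_\nu^{u,w}|:\ w\in\U^N,\ \|w\|_\U\le1\big\}.
\]

\begin{lemma}\label{L:V}
Let $M\ge N$ and $0\le\nu\le N$.
\begin{enumerate}
\item For a differentiable problem, $\sup_u\E\Er_\nu(u)\le C\rho$.
\item For a regular problem with $\lambda=0$, $\E\sup_u\Er_\nu(u)\le C\rho$.
\item For a regular problem, $\vartheta>\vartheta_*$ and $\log M\ge\vartheta\sqrt N$, we have $\E\sup_u\Er_\nu(u)\le Ce^{-c\sqrt N}$, where $c,C$ also depend on $\vartheta$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) By \eqref{lin}, $V_\nu^{u,w}=\Delta t\sum_{l<\nu}K_l^uw_l$ with $K^u_l=A_{\nu-1}\cdots A_{l+1}Q_l$. Therefore
\begin{equation}\label{kernel}
\Er_\nu(u)^2\le\Delta t\sum_{l<\nu}|\dev K^u_l|^2.
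\end{equation}
Lemma~\ref{L:rec}, applied to each column, gives $\|K_l^u\|_2^2\le C\|Q_l\|_2^2\le CN$. Hence $\E\Er_\nu(u)^2\le CN/M$.

2) Now $b$ does not depend on $x$, so Lemma~\ref{L:rec} applies with $L_2=0$. For $\delta=\|u-v\|_\infty$ it gives $\|X_l^u-X_l^v\|_p\le C\sqrt p\,\delta$ and $\|V_l^{u,w}\|_p\le C\sqrt p\,\|w\|_\U$. We apply it once more to $V^{u,w}-V^{v,w}$, with
\begin{equation}\label{forcing}
\xi_l=C\big(|X_l^u-X_l^v|+\delta\big)\big(|V_l^{v,w}|+|w_l|\big),\qquad\zeta_l=C\delta|w_l|.
\end{equation}
For $w,w'$ in the unit ball of $\U^N$ and all $p\ge2$, H\"older's inequality then yields
\[
\|V_\nu^{u,w}-V_\nu^{v,w'}\|_p\le Cp\big(\|u-v\|_\infty+\|w-w'\|_\U\big).
\]
In the metric on the right, the set of pairs $(u,w)$ has $2^{-j}$-nets with at most $e^{CN(j+1)}$ points. Chain along these nets, starting from $(u^\circ,0)$, where $V=0$. Since $p^p\le e^pp!$, the coordinates of the increments at level $j$ satisfy the hypothesis of Lemma~\ref{L:max}-1) with $\sigma=K=C2^{-j}$. Thus
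\[
\E\sup_u\Er_\nu(u)\le C\sum_{j\ge0}2^{-j}\big(\sqrt{j+1}\,\rho+(j+1)\rho^2\big)\le C\rho.
\]

3) Choose $\epsilon>0$ with $\vartheta':=\vartheta_*+\lambda\epsilon<\vartheta$. The variable $\Sigma=\sum_l|\Delta B_l|$ has mean $\gamma_m\sqrt{TN}$ and is a $\sqrt T$-Lipschitz function of a standard Gaussian vector. Hence $\Pb(\Sigma>\E\Sigma+z)\le e^{-z^2/(2T)}$ for $z\ge0$ \cite[Theorem~5.6]{BLM}. From $|A_l|_{\rm op}\le\exp(L\Delta t+\lambda|\Delta B_l|)$ we get
\[
K_*:=\sup_u\max_l|K_l^u|\le CN(1+\Sigma)e^{\lambda\Sigma}.
\]
Let $G=\{\Sigma\le\E\Sigma+\epsilon\sqrt N\}$. Then
\[
K_*\chi_G\le CN^{3/2}e^{\vartheta'\sqrt N},\qquad\E[K_*\chi_{G^c}]\le\|K_*\|_2\,\Pb(G^c)^{1/2}\le e^{C\sqrt N-\epsilon^2N/(4T)}.
\]
Directly from \eqref{EM}, $|X_l^u-X_l^v|\le e^{LT+L\Sigma}\|u-v\|_\infty$. Exchanging the factors of $K_l^u$ one at a time and using the Lipschitz continuity of the derivatives, we find on $G$
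\[
|K_l^u-K_l^v|\le CN(1+\Sigma)^2e^{(L+\lambda)\Sigma}\|u-v\|_\infty\le e^{C_4\sqrt N}\|u-v\|_\infty.
\]
Take a net of $\UN$ with radius $e^{-(C_4+1)\sqrt N}$ and at most $\exp(CN^{3/2})$ points. Apply Lemma~\ref{L:max}-1), with $\sigma^2=CN$, to the entries of $K_l^v\chi_G$ for $v$ in the net and $l<\nu$. This gives
\[
\E\sup_u\max_l|\dev K_l^u|\le C\Big(\frac{N^{5/4}}{\sqrt M}+\frac{N^3e^{\vartheta'\sqrt N}}M+e^{-\sqrt N}+\E[K_*\chi_{G^c}]\Big)\le Ce^{-c\sqrt N}.
\]
The claim follows from \eqref{kernel}.
\end{proof}

\subsection{Convergence of the gradient and of stationary points}

The following theorem is the positive half of the second main result. Part 1) extends the bias and variance estimates of \cite{ABCS} to our setting. Parts 2) and 3) cover controls that depend on the sample.

\begin{theorem}\label{T:grad}
Put $\Delta^h(u)=\|\nabla\hat J^h(u)-\nabla\hat J(u)\|_\U$, with $\nabla\hat J$ given by \eqref{BSDE} and \eqref{grad}.
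\begin{enumerate}
\item For a differentiable problem, $\sup_u\E[1\wedge\Delta^h(u)]\to0$ as $N\to\infty$ and $M/N\to\infty$. For a regular problem this quantity is at most $C(\sqrt{N/M}+N^{-1/2})$.
\item For a regular problem with $\lambda=0$ and all $M,N$,
\[
\E\big[1\wedge\sup_u\Delta^h(u)\big]+\E[1\wedge\Gamma^h]\le C\big(\sqrt{N/M}+N^{-1/2}\big).
\]
\item For a regular problem, $\vartheta>\lambda\gamma_m\sqrt T$ and $\log M\ge\vartheta\sqrt N$,
\[
\E\big[1\wedge\sup_u\Delta^h(u)\big]+\E[1\wedge\Gamma^h]\le C(\vartheta)N^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $M\ge N$; in part 3) this excludes only finitely many $N$. By \eqref{dualh}, $\langle\nabla\hat J^h(u)-\nabla\hat J^N(u),w\rangle_\U$ equals
\begin{equation}\label{split}
\sum_\nu\omega_\nu\Big(\nabla F_\nu(\E^MX_\nu^u)^\top\dev V_\nu^{u,\bar w}+\big(\nabla F_\nu(\E^MX^u_\nu)-\nabla F_\nu(\E X^u_\nu)\big)^\top\E V_\nu^{u,\bar w}\Big).
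\end{equation}
On $\{\Er\le1\}$ all means lie in a fixed ball. There the $\nabla F_\nu$ are uniformly bounded and have a common modulus of continuity $\varpi$, which is linear for a regular problem. On this event we therefore have, for all $u$,
\[
\Delta^h(u)\le\varepsilon_N'+C\varpi(\Er)+C\sum_\nu\omega_\nu\Er_\nu(u).
\]
Since $\sum_\nu\omega_\nu=T+1$, the assertions follow from \eqref{E0}, \eqref{epsN1}, \eqref{gap} and Lemma~\ref{L:V}.
\end{proof}

The comparison in \cite[Remark~6.9]{BDV} is written out for time-independent parameters. For completeness we record that standard arguments settle this case, with no relation between $M$ and $N$.

\begin{proposition}
For a regular problem, regard $\hat J^h$ and $\hat J$ as functions of a constant control $u\in U$. Then $\|\hat J^h-\hat J\|_{C^1(U)}/(M^{-1/2}+N^{-1/2})$ is bounded in probability, uniformly in $M$ and $N$.
\end{proposition}

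\begin{proof}
Let $p=2r$, and let $w$ be a coordinate vector of $\R^r$. Lemma~\ref{L:rec}, applied to $X^u-X^v$ and then to $V^{u,w}-V^{v,w}$ with $\xi_l$ from \eqref{forcing} and $\zeta_l=\xi_l$, gives
\[
\big\|\max_\nu|X_\nu^u-X_\nu^v|\big\|_p+\big\|\max_\nu|V_\nu^{u,w}-V_\nu^{v,w}|\big\|_p\le C|u-v|.
\]
The Marcinkiewicz--Zygmund inequality gives $\|\dev f\|_p\le CM^{-1/2}\|f\|_p$. Extend all fields to $\R^r$ by projection onto $U$. Lemma~\ref{L:max}-3) and the second moments at $u^\circ$ then yield, for every $\nu$,
\[
\E\sup_{u\in U}\big(|\dev X_\nu^u|+|\dev V_\nu^{u,w}|\big)\le CM^{-1/2},\qquad\E\sup_{u\in U}\max_l|X_l^u|\le C.
\]
By the second bound, all empirical means lie in a ball of radius $C/\epsilon$ with probability at least $1-\epsilon$. On this ball $F_\nu$ and $\nabla F_\nu$ are uniformly Lipschitz. The first bound, \eqref{split}, \eqref{epsN} and \eqref{epsN1} finish the proof.
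\end{proof}

\section{Examples}\label{S:ex}

All problems in this section are regular. An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$, uniformly in the admitted values of $M$.

\subsection{A time-dependent noise intensity}

The first part of the next proposition adapts \cite[Example~1.1]{JM} to the cost in \eqref{P}.

\begin{proposition}\label{P:lower}
Let $T=d=m=1$, $X_\circ=0$, $\Cm(x)=x$ and $\cd=\cd_T=1$, and let $M$ be arbitrary. The following hold with high probability.
\begin{enumerate}
\item For $\mathrm dX=u\dd B$, $U=[-1,1]$ and $\kappa=0$, we have $\inf\hat J-\min\hat J^h\ge(1\wedge\rho)/4$ and $\Delta^h(0)\ge\rho/2$.
\item For $\mathrm dX=v\dd t+z\dd B$, $u=(v,z)$, $U=[-1,1]^2$ and $\kappa=1$, every discrete stationary point satisfies $\Gamma(u)\ge\hat J(u)-\inf\hat J\ge c(1\wedge\rho)^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
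Write $\E^M\Delta B_l=\Delta t\,\rho g_l$. The $g_l$ are independent standard Gaussians, which we regard as a step function $g$.

1) Here $\hat J\equiv1$ and $\E^MX_\nu^u=\rho\Delta t\sum_{l<\nu}u_lg_l$. Let $s=1\wedge\rho\|g\|_{L^1}$. An admissible multiple $u$ of $\operatorname{sign}g$ satisfies $0\le\E^MX^u_\nu\le\E^MX^u_N=s$. So $\hat J^h(u)\le\frac12+\frac12(1-s)^2\le1-s/2$. Moreover, $\nabla\hat J^h(0)$ has the values $-\rho g_l\sum_{\nu>l}\omega_\nu$, whence $\Delta^h(0)\ge\rho\|g\|_{L^1}$. Finally, $\|g\|_{L^1}\to\sqrt{2/\pi}>1/2$ in probability.

2) The cost $\hat J$ is $1$-strongly convex, and its minimizer is $(v^*,0)$ with $v^*\ne0$. Put $y_l=\sum_{\nu>l}\omega_\nu(1-\E^MX_\nu^u)$. Discrete stationarity says that $v_l$ and $z_l$ are the projections of $y_l$ and $\rho g_ly_l$ onto $[-1,1]$. Hence $|z|\ge|v|(1\wedge\rho|g|)$, and
\[
\hat J(u)-\inf\hat J\ge\tfrac14\big(\|v-v^*\|_{L^2}+\|z\|_{L^2}\big)^2\ge\tfrac14(1\wedge\rho)^2\,\|v^*(1\wedge|g|)\|_{L^2}^2.
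\]
The last squared norm has a positive mean independent of $N$, and its variance is at most $1/N$.
\end{proof}

\subsection{Spurious local minimizers}

We turn to the negative half of the second main result. The control is aligned with the increments of a single path. This leaves the state unchanged, but makes the adjoint on that path so large that it outweighs all other paths.

\begin{theorem}\label{T:spurious}
Let $m\in\mathbb N$, $T,\lambda>0$ and $0<\vartheta<\lambda\gamma_m\sqrt T$. There is a regular problem with smooth data, this value of $\lambda$ in \eqref{lambda}, and a convex quadratic reduced cost, with the following property. If $\log M\le\vartheta\sqrt N$, then with high probability $\hat J^h$ has a local minimizer $u^h\in\UN$ such that
\[
\hat J(u^h)=\max_{\Uad}\hat J\ge\min_{\Uad}\hat J+\tfrac12,\qquad\Gamma(u^h)\ge\tfrac12,\qquad\Delta^h(u^h)\ge e^{c\sqrt N},
\]
where $c>0$ depends on $m,T,\lambda,\vartheta$.
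\end{theorem}

\begin{proof}
Choose $\epsilon\in(0,1)$ with $(1-\epsilon)\vartheta_*>\vartheta$. Let $\alpha\ge0$ be smooth, with $\int_0^T\alpha\dd t=1$ and $\alpha=0$ on $[\epsilon T,T]$. Let $\psi(z)=2z/(1+|z|^2)$, so that $|\psi|\le1$ and $\psi(z)=z$ for $|z|=1$. For $u=(v,z)\in U=[0,1]\times[-1,1]^m$ consider
\[
\mathrm dX^{(1)}=\alpha(t)v\dd t+\lambda\sin(X^{(1)})\,\psi(z)^\top\mathrm dB,\qquad\mathrm dX^{(2)}=\alpha(t)v\dd t,\qquad X_\circ=0,
\]
with $\Cm(x)=x_1-2x_2$, $\cd=\cd_T=-1$ and $\kappa=0$. This problem is regular, and \eqref{lambda} gives the value $\lambda$. Both components have mean $y(t)=\int_0^t\alpha v\dd s\in[0,1]$, so
\[
\hat J(v,z)=\frac12\int_0^T(1-y(t))^2\dd t+\frac12(1-y(T))^2.
\]
This cost is convex and quadratic. Its maximum $(T+1)/2$ is attained at $v=0$, while $\hat J(1,z)\le T/2$. In particular $\Gamma(0,z)\ge1/2$.

If $v=0$, all discrete paths vanish identically. Hence $\hat J^h(0,z)=(T+1)/2$ for every $z$. By \eqref{dualh},
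\begin{equation}\label{partial}
\frac{\partial\hat J^h}{\partial v_l}(0,z)=\Delta t\,\alpha(t_l)\sum_{\nu=l+1}^N\omega_\nu\big(\E^M\Pi_{l\nu}-2\big),\qquad\Pi_{l\nu}=\prod_{i=l+1}^{\nu-1}\big(1+\lambda\psi(z_i)^\top\Delta B_i\big).
\end{equation}
Let $u^h=(0,z)$ with $z_i=\Delta B_i^1/|\Delta B_i^1|$, the direction of the $i$-th increment of the first path. We have
\[
\Pb\big(\max_{\mu,i}\lambda|\Delta B^\mu_i|>1\big)\le2mMN\exp\big(-N/(2m\lambda^2T)\big)\to0.
\]
So with high probability all $\Pi^\mu_{l\nu}$ are nonnegative, and the sum in \eqref{partial} is at least $\Pi^1_{lN}/M-2(T+1)$. For every $l$ with $\alpha(t_l)>0$,
\[
\log\Pi^1_{lN}\ge\sum_{i=\lceil\epsilon N\rceil}^{N-1}\log(1+\lambda|\Delta B_i^1|)\ge\lambda\sum_{i=\lceil\epsilon N\rceil}^{N-1}|\Delta B^1_i|-\frac{\lambda^2}2\sum_{i=0}^{N-1}|\Delta B^1_i|^2.
\]
The first term on the right has mean $(1-\epsilon)\vartheta_*\sqrt N+O(1)$ and bounded variance. The second has bounded mean. Thus with high probability the sum in \eqref{partial} exceeds $e^{2c\sqrt N}$ for all these $l$ at once, for some $c>0$.

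By continuity, the corresponding partial derivatives are positive in a neighborhood of $u^h$. The cost does not depend on the remaining $v_l$. Therefore $\hat J^h(v,z')\ge\hat J^h(0,z')=\hat J^h(u^h)$ for all admissible $(v,z')$ near $u^h$, and $u^h$ is a local minimizer. Finally,
\[
\|\nabla\hat J^h(u^h)\|_\U\ge e^{2c\sqrt N}\Big(\Delta t\sum_l\alpha(t_l)^2\Big)^{1/2}.
\]
The last factor tends to $\|\alpha\|_{L^2}>0$, and $\nabla\hat J$ is bounded on $\Uad$. This gives the bound on $\Delta^h(u^h)$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The proof does not use independence between the paths. It applies equally to antithetic sampling, which removes the term $\sqrt{N/M}$ in the setting of \cite{JM}.
\item A positive $\kappa$ does not by itself exclude such minimizers. Let $m=1$ and $\kappa>0$. Add a state with $\mathrm dX^{(3)}=z^2\dd t$ and $X^{(3)}(0)=0$, and a component $x_3$ of $\Cm$ with target $T+\kappa$. Then $\hat J^h$ increases by $\frac\kappa2\|v\|^2_{L^2}+W(z)$, where
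\[
\frac{\partial W}{\partial z_l}=\Delta t\,z_l\Big(\kappa+2\sum_{\nu>l}\omega_\nu(X_\nu^{(3)}-T-\kappa)\Big).
\]
The bracket is at most $-\kappa$, so every $z\in\{-1,1\}^N$ is a strict local minimizer of $W$ on the cube. Hence $u^h$ is a strict local minimizer with high probability. The derivative of $\hat J$ in $v$ at $v=0$ is unchanged, so $\Gamma(u^h)\ge1/2$ still holds. The reduced cost of this variant is not convex.
\end{enumerate}
\end{remark}

The upper and lower bounds together answer the question of \cite{BDV}.

\begin{corollary}
Let $M=M(N)$ and $N\to\infty$, and let all limits be in probability.
\begin{enumerate}
\item Each of the following statements is equivalent to $M/N\to\infty$:
\begin{itemize}
\item $\min\hat J^h\to\inf\hat J$ for every Lipschitz problem;
\item $\hat J(u^h)\to\inf\hat J$ for the global minimizers $u^h$ of $\hat J^h$, for every Lipschitz problem;
\item $\Delta^h(u^N)\to0$ for all deterministic $u^N\in\UN$ and every differentiable problem;
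\item $\Gamma^h\to0$ for every regular problem with $b_x=0$.
\end{itemize}
\item Each of the following statements is equivalent to $\log M/\sqrt N\to\infty$:
\begin{itemize}
\item $\sup_u\Delta^h(u)\to0$ for every regular problem;
\item $\Gamma^h\to0$ for every regular problem.
\end{itemize}
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from Theorems~\ref{T:cost} and~\ref{T:grad}. If $M/N$ is bounded along a subsequence, Proposition~\ref{P:lower} contradicts each statement in 1). If $\log M\le\vartheta\sqrt N$ along a subsequence, Theorem~\ref{T:spurious} with $\lambda>\vartheta/(\gamma_m\sqrt T)$ contradicts each statement in 2).
\end{proof}

\begin{remark}
The thresholds describe the worst case in each class, and an individual problem may need fewer paths. The borderline case $\log M/\sqrt N\to\vartheta_*$ is not decided here. We also do not claim that the order $N^{-1/2}$ of the time discretization is optimal for smooth data.
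\end{remark}

\end{document}
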